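# On the gap between semicontinuity and calmness of the optimal value function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear and quadratic programs with $n$ variables and finitely many linear constraints, whose data are polynomials of degree at most $d$ in $k\ge2$ parameters. If the optimal value function is finite and lower semicontinuous at a point, it is Hölder calm from below there, of some order $1/N$. We prove that for $n\ge3$ the worst case is $N=(\Theta(d(1+n/k)))^{k-1}$, with absolute constants. The lower bound comes from linear programs with a Slater point and a continuous optimal value function. For linear programs depending affinely on two parameters, the worst order is exactly $1/n$. For upper semicontinuity and calmness from above, the worst $N$ is again $(\Theta(d(1+n/k)))^{k-1}$ for convex programs with $n\ge k+3$. It rises to $(\Theta(dn))^{k-1}$ if nonconvex programs are admitted and $n\ge5$.

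**Keywords.** Hölder calmness; Optimal value function; Parametric linear and quadratic programs; Perturbed constraint matrices; Łojasiewicz exponents.

**2020 Mathematics Subject Classification.** 90C31; 49J53, 90C05, 90C20, 14P10.

## 1. Introduction

For integers $n,k,d\ge1$, a *program of type $(n,k,d)$* is a parametric problem

$$
f(x,t)=\tfrac12x^\top H(t)x+c(t)^\top x\to\min_x\quad\text{s.t. }x\in M(t):=\{x\in\mathbb R^n\mid A(t)x\le b(t)\},\tag{1.1}
$$

where $t\in\mathbb R^k$ varies near $0$, $H(t)$ is symmetric, and all entries of $H,c,A,b$ are real polynomials of total degree at most $d$. The number $m$ of constraints is finite but arbitrary. Zero rows of $A$ are allowed, and equations are written as pairs of inequalities. The program is *linear* if $H\equiv0$, and *convex* if $H(t)$ is positive semidefinite for all $t$ near $0$. Its optimal value is denoted by $\varphi(t)\in\overline{\mathbb R}$ and its solution set by $\Psi(t)$.

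Let $0<\alpha\le1$. We call $\varphi$ *calm of order $\alpha$ from below* [*from above*] at $0$ if $\varphi(0)$ is finite and, for some $\rho>0$ and all $t$ near $0$,

$$
\varphi(t)\ge\varphi(0)-\rho\|t\|^\alpha\qquad[\,\varphi(t)\le\varphi(0)+\rho\|t\|^\alpha\,].
$$

Ordinary calmness is the case $\alpha=1$.

Klatte [1] gives conditions for calmness in general models with a locally Lipschitz objective. Calmness from above holds if $M$ is Lipschitz lower semicontinuous at an optimal point [1, Thm. 3.1(i)]. For inequality constraints, calmness from below holds if the data are quasiconvex in $x$, the set $\Psi(0)$ is nonempty and bounded, and $M$ is calm on $\{0\}\times\Psi(0)$ [1, Thm. 3.2]. A linear program shows that boundedness cannot be dropped, and a quadratic program does the same for quasiconvexity [1, Examples 3.1, 3.2].

In both of these examples, $\varphi$ is not even lower semicontinuous. One may therefore ask whether, for linear and quadratic programs, the hypotheses serve only to secure semicontinuity. We determine how much of the conclusion survives when they are replaced by semicontinuity of $\varphi$.

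Let $\mathcal C\in\{\mathrm{lin},\mathrm{cvx},\mathrm{quad}\}$ denote the class of linear, convex, or all programs (1.1). Define $N^-_{\mathcal C}(n,k,d)$ as the infimum of all $N\ge1$ with the following property:

> For every program of type $(n,k,d)$ in $\mathcal C$ for which $\varphi$ is finite and lower semicontinuous at $0$, the function $\varphi$ is calm of order $1/N$ from below at $0$.

Define $N^+_{\mathcal C}(n,k,d)$ likewise, with upper semicontinuity and calmness from above. Our main result, Theorem 3.1, implies that for $k\ge2$, up to absolute constants,

$$
(N^-_{\mathcal C})^{1/(k-1)}\asymp d\,(1+n/k)\quad(n\ge3),\qquad\quad (N^+_{\rm quad})^{1/(k-1)}\asymp d\,n\quad(n\ge5).
$$

The numbers $N^+_{\rm lin}$ and $N^+_{\rm cvx}$ obey the first formula when $n\ge k+3$. Moreover, $N^-_{\rm lin}(n,2,1)=n$. Thus convexity changes the growth rate for estimates from above, but not for estimates from below. This reverses its role in [1].

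Continuity of the value of a linear program is surveyed by Wets [2]. For polyhedral feasible set mappings and quadratic objectives whose linear part alone is perturbed, semicontinuity does lead to Lipschitz estimates; see Klatte [3]. Calmness moduli of canonically perturbed linear programs are studied in [4]. For one parameter in the constraint matrix, piecewise rationality of $\varphi$ is well known, cf. [5, 6], and we include the case $k=1$ only for comparison.

The closest quantitative results we know are effective Łojasiewicz inequalities and error bounds [7, 8, 9]. If $\varphi$ is continuous near $0$, the inequality of Basu and Mohammad-Nezhad [8, Thm. 1], together with Lemma 2.2 below, gives $N\le(O(nd))^{2k+14}$. We lower the exponent to its true value $k-1$, assume only semicontinuity at one point, and give matching examples.

Several ingredients are borrowed. Perturbing generically and counting critical points on a face of a cube follows Kollár [7], and is related to the algebraic degree of optimization problems [10]. Comparing arcs with Newton–Puiseux roots is a technique of Kuo [11]. Our examples combine the standard tower of powers in [7, Example 1] with chains like those in the eigenvalue perturbation of a Jordan block. Forcing a discrete choice by a single negative square is an idea of Pardalos and Vavasis [12].

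Section 2 provides the algebraic tools. Section 3 contains the main theorem, the upper bounds, and then the examples. Section 4 comments on what remains undecided.

## 2. Terminology and Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm and $p:=k-1$. We abbreviate lower and upper semicontinuous by l.s.c. and u.s.c. Continuity notions for $M$ are those of [1]. The numbers $N^\pm_{\mathcal C}$ are nondecreasing in $n$, $k$ and $d$, since dummy variables and parameters may be added.

A *Puiseux series* is a Laurent series in $r^{1/\nu}$, for some integer $\nu\ge1$, with finitely many negative powers. The least such $\nu$ is its *index*. Its smallest exponent is denoted by $\operatorname{ord}$, with $\operatorname{ord}0=\infty$. We use the following standard facts.

**(A)** A semialgebraic function $\psi:(0,\delta)\to\overline{\mathbb R}$ is, for small $r$, identically $+\infty$, identically $-\infty$, or a convergent Puiseux series. In the first two cases we assign it index $1$. The minimum or maximum of finitely many such functions agrees with one of them for small $r$. A semialgebraic multifunction with nonempty values has a semialgebraic selection. See [13, Ch. 1].

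**(B)** The complex Puiseux series form an algebraically closed field. A root of index $\nu$ of a nonzero polynomial $P(r,\cdot)$, where $P\in\mathbb C[r,v]$, has $\nu$ distinct conjugates. These are roots of the same order, so $\nu\le\deg_vP$. A nonzero polynomial $\sum_iG_iv^i$ with Puiseux coefficients has a root of order $q$ exactly when $\min_i(\operatorname{ord}G_i+iq)$ is attained at least twice. See [14, Ch. IV].

**(C)** If the components of a polynomial map $\Phi:\mathbb C^a\to\mathbb C^a$ are algebraically independent, then the field of rational functions on $\mathbb C^a$ is a finite extension of $\mathbb C(\Phi)$. Its degree is the cardinality of a generic fibre of $\Phi$ [15, Lecture 7].

**(D)** Consider $a+p$ polynomial equations on $\mathbb C^a\times\mathbb C^p$, where the $i$-th has degrees at most $a_i$ and $b_i$ in the two groups of variables. The number of isolated solutions is at most the coefficient of $Y^aU^p$ in $\prod_i(a_iY+b_iU)$ [16].

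With (1.1) we associate the semialgebraic functions

$$
\psi^-(r):=\inf_{\|t\|=r}\varphi(t),\qquad\psi^+(r):=\sup_{\|t\|=r}\varphi(t).
$$

**Lemma 2.1.** *Let $\varphi$ be finite and l.s.c. [u.s.c.] at $0$. If $\psi^-$ [$\psi^+$] has index at most $N$, then $\varphi$ is calm of order $1/N$ from below [above] at $0$.*

*Proof.* By symmetry, consider $\psi^-$. There is nothing to prove if $\psi^-(r)\ge\varphi(0)$ for small $r$. Otherwise $\psi^--\varphi(0)$ is negative for small $r$, and it tends to $0$ by lower semicontinuity. Its order is then a positive integer multiple of $1/\nu$ for some $\nu\le N$. □

A *cell* of a finite family of polynomials is a maximal set on which each member has a fixed sign in $\{-,0,+\}$. The next lemma is the usual active set description of $\varphi$, with control of the degrees.

**Lemma 2.2.** *For a program of type $(n,k,d)$, there is a finite family $\mathcal G$ of polynomials in $t$ of degree at most $(4n+1)d$ with the following property. On each cell of $\mathcal G$, either $\varphi\equiv+\infty$, or $\varphi\equiv-\infty$, or $\varphi=P/Q$, where $P,Q$ have degree at most $(4n+1)d$ and $Q$ has no zero in the cell.*

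*Proof.* Add the constraints $\pm x_j\le R$. Write the enlarged system as $\tilde Ax\le\tilde b$ and its optimal value as $\varphi_R(t)$. Then $\varphi_R(t)$ decreases to $\varphi(t)$ as $R\to\infty$.

If the enlarged system is feasible, take a face of least dimension containing a minimizer. This minimizer lies in the relative interior of the face. Write the affine hull of the face as $\{\tilde A_Ix=\tilde b_I\}$, with independent rows. The gradient of $f$ at the minimizer is orthogonal to $\ker\tilde A_I$, and $H$ is positive semidefinite on this kernel. It is even positive definite there, since otherwise $f$ would be constant along a line leading to a smaller face. Hence

$$
K_I:=\begin{pmatrix}H&\tilde A_I^\top\\ \tilde A_I&0\end{pmatrix}
$$

is nonsingular, and the minimizer is the part $x^I$ of $(x^I,\lambda^I):=K_I^{-1}(-c,\tilde b_I)$.

For every $I$ with $|I|\le n$ and $Q_I:=\det K_I\not\equiv0$, define $(x^I,\lambda^I)$ by this formula and put

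$$
P_I:=Q_If(x^I,t)=\tfrac12Q_I\,(c^\top x^I-\tilde b_I^\top\lambda^I),\qquad S_I:=Q_I\,(\tilde b-\tilde Ax^I).
$$

We have $\deg Q_I\le2nd$. By Cramer's rule, $P_I$ and the entries of $S_I$ are polynomials in $(t,R)$ of degree at most $(2n+1)d$ in $t$. By the preceding paragraph,

$$
\varphi_R(t)=\min\{P_I/Q_I\mid Q_I\ne0,\ S_I/Q_I\ge0\},\qquad\min\emptyset=+\infty .
$$

Let $\mathcal G$ consist of all $Q_I$ and of the coefficients, with respect to $R$, of all $P_I$, $S_I$ and $P_IQ_J-P_JQ_I$. A cell determines the signs of all these polynomials as $R\to\infty$. So either $\varphi\equiv+\infty$ on the cell, or a single $I$ satisfies $\varphi_R(t)=P_I/Q_I$ for every $t$ in the cell and all $R\ge R_0(t)$. In the latter case, $\varphi=P_I(\cdot,0)/Q_I$ if the coefficients of the positive powers of $R$ in $P_I$ vanish on the cell, and $\varphi\equiv-\infty$ otherwise. □

All our upper bounds for general $k$ rest on the next lemma. It needs neither a constraint qualification nor attainment of the infimum. Put

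$$
\Lambda(n,p,d):=(2d)^p\binom{2n+2p}{p}.
$$

**Lemma 2.3.** *Let $F,G_1,\dots,G_m$ be real polynomials in $(x,u,r)\in\mathbb R^n\times\mathbb R^p\times\mathbb R$, where $p\ge0$, all of degree at most $d$ in $u$. Suppose that $F$ has degree at most $2$ in $x$ and each $G_i$ has degree at most $1$ in $x$. Then*

$$
\psi(r):=\inf_{x,u}\{F(x,u,r)\mid G_i(x,u,r)\le0,\ i=1,\dots,m\}
$$

*has index at most $\Lambda(n,p,d)$.*

*Proof.* By (A), we may assume that $\psi$ is finite on some interval $(0,\delta)$. Write $z=(x,u)$, and append the functions $\pm z_j$ to the list as $G_{m+1},\dots,G_{m'}$.

*Step 1: equations for critical values.* For $I\subset\{1,\dots,m'\}$ with $|I|\le n+p$, consider the polynomial self-map

$$
\Phi_I(r,z,\lambda):=\Big(r,\ G_I(z,r),\ \nabla_zF(z,r)+\sum_{i\in I}\lambda_i\nabla_zG_i(z,r)\Big)
$$

of $\mathbb C^{1+n+p+|I|}$. We claim that there is a nonzero real polynomial $\Delta_I(r,\beta_I,\gamma,v)$ with

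$$
\Delta_I(\Phi_I,F)\equiv0,\qquad\deg_v\Delta_I\le\Lambda(n,p,d).\tag{2.1}
$$

A complex polynomial suffices, because we can pass to its real or imaginary part. If the components of $\Phi_I$ are algebraically dependent, take any nontrivial relation between them.

Otherwise, consider a fibre of $\Phi_I$, on which $r$ is fixed. With respect to the groups $(x,\lambda)$ and $u$, it is given by $n+|I|$ equations of degrees at most $(1,d)$ and $p$ equations of degrees at most $(2,d)$. The coefficient of $Y^{n+|I|}U^p$ in $(Y+dU)^{n+|I|}(2Y+dU)^p$ is at most

$$
(2d)^p\binom{n+|I|+p}{p}\le\Lambda(n,p,d).
$$

By (C) and (D), this bounds the degree of the minimal polynomial of $F$ over $\mathbb C(\Phi_I)$. Clearing denominators gives (2.1).

*Step 2: perturbation.* Fix a sequence $r_l\downarrow0$ in $(0,\delta)$ and an integer $j\ge1$. Choose $R$ so large that, for each $r\in\{r_1,\dots,r_j\}$, there is a feasible $z$ with $\|z\|\le R$ and $F(z,r)<\psi(r)+1/j$. Consider

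$$
F(z,r)-\gamma^\top z\to\min_z\quad\text{s.t. }G_i(z,r)\le\beta_i,\quad i=1,\dots,m',\tag{2.2}
$$

where $\|\gamma\|<\varepsilon$, $\ 0<\beta_i<\varepsilon$ for $i\le m$, and $R<\beta_i<R+\varepsilon$ for $i>m$.

For these $r$, the feasible set of (2.2) is nonempty and compact. As $\varepsilon\to0$, every cluster point of solutions is feasible for the original problem and has value below $\psi(r)+1/j$. Hence, for small $\varepsilon$, all solutions $z$ of (2.2) satisfy

$$
|F(z,r)-\psi(r)|<1/j,\qquad r\in\{r_1,\dots,r_j\}.\tag{2.3}
$$

The admissible $(\beta,\gamma)$ form a nonempty open set. By avoiding a null set, we can choose one with two properties. First, by Sard's theorem, $\beta_I$ is a regular value of $G_I(\cdot,r_l)$ for every nonempty $I\subset\{1,\dots,m'\}$ and every $l\le j$. Second, for $|I|\le n+p$, the polynomial $P_{j,I}(r,v):=\Delta_I(r,\beta_I,\gamma,v)$ is nonzero.

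Let $z$ solve (2.2) for $r=r_l$, where $l\le j$, and let $I$ be its active set. The active gradients are independent. So $|I|\le n+p$, and some Lagrange multiplier $\lambda$ satisfies $\Phi_I(r_l,z,\lambda)=(r_l,\beta_I,\gamma)$. By (2.1), $P_{j,I}(r_l,F(z,r_l))=0$.

*Step 3: passage to the limit.* The degrees of the $P_{j,I}$ are bounded independently of $j$. Normalize their coefficient vectors, and pass to a subsequence along which $P_{j,I}\to P_I\ne0$ for every $I$. By (2.3), for each $l$ there is an $I$ with $P_I(r_l,\psi(r_l))=0$. Some $I$ occurs for infinitely many $l$, so the Puiseux series of $\psi$ is a root of $P_I$. Now (B) and (2.1) give the assertion. □

## 3. Hölder Calmness of the Optimal Value Function

**Theorem 3.1.** *If $k=1$, all the numbers $N^\pm_{\mathcal C}(n,k,d)$ equal $1$. If $p=k-1\ge1$, the following hold.*

(i) *For $n\ge3$,*
$$
\Big(\frac d4\Big(1+\frac np\Big)\Big)^p\le N^-_{\rm lin}(n,k,d)\le N^-_{\rm quad}(n,k,d)\le\Big(11d\Big(1+\frac np\Big)\Big)^p .
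$$

(ii) *For $n\ge k+3$,*
$$
\Big(\frac d6\Big(1+\frac np\Big)\Big)^p\le N^+_{\rm lin}(n,k,d)\le N^+_{\rm cvx}(n,k,d)\le\Big(22d\Big(1+\frac np\Big)\Big)^p .
$$

(iii) *For $n\ge5$,*
$$
(d(n-4))^p\le N^+_{\rm quad}(n,k,d)\le(51\,dn)^p .
$$

(iv) *For affine data and $n\ge4$,*
$$
\Big\lceil\frac k{n-3}\Big\rceil^{n-3}\le N^-_{\rm lin}(n,k,1)\le N^-_{\rm quad}(n,k,1)\le4^n\binom{2n+2p}{n}.
$$

(v) *For two parameters and all $n\ge1$,*
$$
(n-2)d\le N^-_{\rm lin}(n,2,d)\le(n+1)d-1,\qquad N^-_{\rm lin}(n,2,1)=n .
$$

The upper bounds follow from Propositions 3.1 and 3.2, and the lower bounds from Examples 3.1–3.5.

**Proposition 3.1.** *For all $n,k,d\ge1$,*

$$
N^-_{\rm quad}\le\Lambda(n,p,d),\qquad N^+_{\rm cvx}\le\Lambda(2n,p,d),\qquad N^+_{\rm quad}\le\Lambda(2,p,(4n+1)d).
$$

*If $d=1$ and $k\ge2$, then also $N^-_{\rm quad}\le\Lambda(p,n,2)$.*

*Proof.* The sphere $\|t\|=r$ is the union of $2k$ faces. On each face, one coordinate of $t$ equals $\pm r$, and the others form a vector $u\in[-r,r]^p$. Minimizing jointly over $(x,u)$, we obtain from Lemma 2.3 that

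$$
\psi^-\text{ has index at most }\Lambda(n,p,d)\text{ for every program of type }(n,k,d).\tag{3.1}
$$

If $d=1$, all functions involved are affine in $u$ and at most quadratic in $x$. We may then exchange the roles of $x$ and $u$, which gives index at most $\Lambda(p,n,2)$. Lemma 2.1 yields both bounds on $N^-_{\rm quad}$.

Now let $\varphi$ be finite and u.s.c. at $0$, so that $\varphi<+\infty$ near $0$. Suppose first that the program is convex. For $|I|\le n$, let

$$
\varphi_I(t):=\inf_{y,\lambda}\{\tfrac12y^\top H(t)y+b_I(t)^\top\lambda\mid H(t)y+c(t)+A_I(t)^\top\lambda=0,\ \lambda\ge0\}.
$$

Weak duality gives $\varphi\ge-\varphi_I$ near $0$. If $\varphi(t)$ is finite, it is attained, by the Frank–Wolfe theorem [17]. By Carathéodory's theorem, a minimizer has a Lagrange multiplier with at most $n$ nonzero entries, so equality holds for some $I$. Thus $\varphi=\max_I(-\varphi_I)$ near $0$, including the points where $\varphi=-\infty$. Applying (3.1) to each $\varphi_I$ shows that $\psi^+$ has index at most $\Lambda(2n,p,d)$.

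In the general case, let $Z$ be a cell from Lemma 2.2 on which $\varphi=P/Q$, and let $\sigma_g\in\{-1,0,1\}$ be the sign of $g\in\mathcal G$ on $Z$. Consider the linear program

$$
-y\to\min_{y,w}\quad\text{s.t. }Q(t)y=P(t),\quad w\ge0,\quad\sigma_gg(t)w\ge1\ \ (\sigma_g\ne0),\quad g(t)=0\ \ (\sigma_g=0).
$$

It has type $(2,k,(4n+1)d)$. Its value $\varphi_Z$ equals $-\varphi$ on $Z$ and $+\infty$ elsewhere. Hence $\varphi=\max_Z(-\varphi_Z)$ near $0$, and (3.1) bounds the index of $\psi^+$ as required. Lemma 2.1 completes the proof. □

Since $\Lambda(n,0,d)=1$, this settles the case $k=1$. For $p\ge1$ we have

$$
\Lambda(n,p,d)\le\big(4\mathrm e\,d\,(1+n/p)\big)^p,\qquad4\mathrm e<11,\qquad\binom{2p+4}{p}\le6^p .
$$

The last inequality follows by induction from $(2p+6)(2p+5)\le6(p+1)(p+5)$. Together with $12(4n+1)\le51n$ for $n\ge5$, these estimates give the upper bounds in (i)–(iv).

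**Proposition 3.2.** *For all $n,d\ge1$, one has $N^-_{\rm lin}(n,2,d)\le(n+1)d-1$.*

*Proof.* Put $D:=(n+1)d\ge2$, and let $\varphi$ be finite and l.s.c. at $0$. As in Lemma 2.1, we may assume that $\psi^-(r)-\varphi(0)\sim-\kappa r^\alpha$ with $\kappa>0$ and rational $\alpha>0$. It suffices to show that

$$
\alpha\in\tfrac1\nu\mathbb Z\quad\text{for some positive integer }\nu\le D-1.\tag{3.2}
$$

Choose a semialgebraic curve $t(r)$ with $\|t(r)\|=r$ and $\varphi(t(r))\le\varphi(0)-\kappa r^\alpha/2$. After permuting and reflecting the coordinates, $t(r)=(r,u(r))$, where $u$ is a real Puiseux series with $\operatorname{ord}u\ge1$.

The program at $t(r)$ has a finite value, so it has a basic optimal solution. This means that there are index sets with $|I|=|J|\le n$ and $Q:=\det A_{IJ}\ne0$ such that $x_J=A_{IJ}^{-1}b_I$, completed by zeros, is optimal. For empty $I$, put $Q=1$. By semialgebraicity, one pair $(I,J)$ works for all small $r$.

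Regard this $x$ as a rational function of $t$. Then $Q$, the function $P:=Q\,(c^\top x-\varphi(0))$, and the entries of $Q\,(b-Ax)$ are polynomials of degree at most $D$. Let $\mathcal F$ consist of the nonzero ones among them and the polynomial $t_2$.

Suppose that $\tilde u$ is a real convergent Puiseux series of order at least $1$ along which all members of $\mathcal F$ have the same signs as along $u$. Then $x$ is feasible at $(r,\tilde u(r))$, and $\varphi-\varphi(0)\le P/Q<0$ there. Consequently,

$$
\operatorname{ord}(P/Q)(r,\tilde u)\ \ge\ \alpha=\operatorname{ord}(P/Q)(r,u).\tag{3.3}
$$

By a *root* we mean a complex Puiseux root $\eta$ of $G(r,\cdot)$ for some $G\in\mathcal F$. We claim that every root of order at least $1$ has index at most $D-1$. By (B), its index is at most $D$. If it were $D$, then $G$ would be a constant times $\prod(t_2-\eta')$, where $\eta'$ runs through the conjugates of $\eta$. The coefficient of $t_2^{D-i}$ would have order at least $i$ and degree at most $i$. So $G$ would be homogeneous and $\eta$ a multiple of $r$, contradicting $D\ge2$.

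If $u$ is a root, (3.2) follows. Otherwise, let $q$ be the maximum of $\operatorname{ord}(u-\eta)$ over all roots $\eta$. Since $0$ is a root, $1\le q<\infty$. Write

$$
u=w+ar^q+\text{higher terms},
$$

where $w$ collects the terms with exponents below $q$. As a truncation of a root of order at least $1$, the series $w$ has index $\nu\le D-1$.

*Case 1: $q=1$, or some root $\eta$ satisfies $\operatorname{ord}(\eta-w)=q$.* Then $\hat u:=w+ar^q$ has index at most $D-1$. Indeed, either $\hat u=ar$, or all exponents of $\hat u$ occur in $\eta$, which has order at least $1$. Since $\operatorname{ord}(u-\hat u)>q$, we have $\operatorname{ord}(\hat u-\eta')=\operatorname{ord}(u-\eta')$ for every root $\eta'$. Factoring $P$ and $Q$ gives $\alpha=\operatorname{ord}(P/Q)(r,\hat u)$, and (3.2) follows.

*Case 2: $q>1$, and no root satisfies $\operatorname{ord}(\eta-w)=q$.* A root attaining the maximum $q$ then has $\operatorname{ord}(\eta-w)>q$, so $a\ne0$. For $G\in\mathcal F$, expand

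$$
G(r,w+v)=\sum_iG_i(r)v^i,\qquad G_i\in\mathbb R[r^{1/\nu}].
$$

By (B), $\operatorname{ord}G_i+iq$ has a unique minimizer $i=i_G$. It remains the unique minimizer when $q$ is replaced by any rational $\theta>1$ close to $q$. Along $\tilde u=w+ar^\theta$, each $G$ therefore has the same leading coefficient as along $u$, and

$$
\operatorname{ord}(P/Q)(r,\tilde u)=\alpha+(i_P-i_Q)(\theta-q).
$$

Since $\theta$ may lie on either side of $q$, (3.3) forces $i_P=i_Q$. Hence $\alpha=\operatorname{ord}P_{i_P}-\operatorname{ord}Q_{i_Q}\in\frac1\nu\mathbb Z$. □

We now construct the matrix behind most of the lower bounds. Let $p,d,\ell\ge1$ and put

$$
L:=d\ell,\qquad N:=L^p .
$$

Write $t=(s,t_1,\dots,t_p)$. For $0<\tau<1$, define the *test curve* $t(\tau)$ by

$$
s=\tau^N,\qquad t_j=s\,\tau^{L^{j-1}}\quad(1\le j\le p),\qquad\text{so that }\|t(\tau)\|=\tau^N.\tag{3.4}
$$

Let $x$ consist of the $3+p(\ell-1)$ variables $y,w,z$ and $z_{j,i}$, where $1\le j\le p$ and $1\le i\le\ell-1$. With the conventions $z_{j,0}:=z$ and $t_{p+1}:=0$, let $B(t)x$ be the vector with the $3+p\ell$ entries

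$$
\begin{gathered}
sw,\qquad s^dz-w,\qquad y-s^{d-1}t_1z,\\
t_j^dz_{j,i-1}-s^dz_{j,i}\quad(1\le j\le p,\ 1\le i\le\ell-1),\\
t_j^dz_{j,\ell-1}-s^{d-1}t_{j+1}z\quad(1\le j\le p).
\end{gathered}
$$

The entries of $B$ have degree at most $d$. For $\iota\in\{1,2,\infty\}$, set

$$
h_\iota(t):=\sup\{sy\mid\|B(t)x\|_\iota\le1\}.
$$

**Lemma 3.1.** *The matrix $B(t)$ is injective for $s\ne0$. Each $h_\iota$ is finite and continuous on $\mathbb R^k$, and there is a constant $C>0$ such that*

$$
0\le h_\iota(t)\le C|s|^{1/N}\quad\text{if }|s|\le1,\qquad\quad h_\iota(t(\tau))\ge C^{-1}\|t(\tau)\|^{1/N}.
$$

*Proof.* If $s\ne0$ and $B(t)x=0$, then $w$, $z$, $y$ and the $z_{j,i}$ vanish successively. If $s=0$, then $h_\iota(t)=0$. By equivalence of norms, it suffices to prove the estimates for $\iota=\infty$.

Let $0<|s|\le1$ and $\|B(t)x\|\le1$. Put $u_j:=t_j/s$, $\ \xi:=s^{d+1}z$ and $\xi_{j,i}:=s^{d+1}z_{j,i}$. Multiplying all entries of $B(t)x$ except the first by $s$, we obtain

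$$
\begin{gathered}
|\xi|\le2,\qquad|sy-u_1\xi|\le|s|,\qquad|u_j^d\xi_{j,i-1}-\xi_{j,i}|\le|s|\quad(1\le j\le p,\ 1\le i\le\ell),\\
\text{where }\ \xi_{j,0}=\xi,\quad\xi_{j,\ell}:=u_{j+1}\xi,\quad u_{p+1}=0 .
\end{gathered}\tag{3.5}
$$

Let $a_j:=|u_j\xi|/2$. If $|u_j|\le1$, telescoping gives $|u_j^L\xi-u_{j+1}\xi|\le\ell|s|$. Since $|\xi|/2\le1$, it follows that

$$
a_j^L\le|u_j|^L|\xi|/2\le a_{j+1}+\ell|s| .
$$

If $|u_j|>1$, then $|\xi_{j,i-1}|\le|u_j\xi_{j,i-1}|\le|\xi_{j,i}|+|s|$ for each $i$, and so $a_j\le a_{j+1}+\ell|s|$. In both cases,

$$
\min\{a_j,a_j^L\}\le a_{j+1}+\ell|s| .
$$

Starting from $a_{p+1}=0$, downward induction gives $a_j\le C_j|s|^{1/L^{p+1-j}}$, with constants independent of $x$ and $t$. Thus (3.5) alone implies $|sy|\le2a_1+|s|\le C|s|^{1/N}$.

On the test curve, choose $w=1/s$, $\ y=\tau/s$, $\ \xi=1$, and $\xi_{j,i}=u_j^{di}$ for $i<\ell$. The first and last entries of $B(t)x$ equal $1$, and all others vanish. Hence $h_\infty(t(\tau))\ge\tau$.

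For $s\ne0$, the function $h_\iota(t)=\max_{\|x\|=1}sy/\|B(t)x\|_\iota$ is finite and continuous. Continuity at points with $s=0$ follows from the upper estimate. □

**Example 3.1.** (Linear program, Slater point, continuous optimal value) Consider

$$
-sy\to\min_x\quad\text{s.t. }-\mathbf 1\le B(t)x\le\mathbf 1,
$$

where $\mathbf 1$ is the vector of ones. This program is solvable for every $t$, and $\varphi=-h_\infty$. By Lemma 3.1, $\varphi$ is continuous, but at $0$ it is not calm from below of any order greater than $1/N$.

Given $n\ge3$, choose $\ell=1+\lfloor(n-3)/p\rfloor$. There are then at most $n$ variables, and $1+n/p\le\ell+3\le4\ell$. Hence

$$
N^-_{\rm lin}(n,k,d)\ge(d\ell)^p\ge\big(\tfrac d4(1+n/p)\big)^p .
$$

This proves the lower bound in (i). For $p=1$, it also gives the lower bound $(n-2)d$ in (v), which is trivial when $n\le2$.

The constraints are regular. The origin is a Slater point for every $t$. If $x\in M(t)$, then $x/\max\{1,\|B(t')x\|\}$ belongs to $M(t')$ and lies within $\|x\|\,\|(B(t')-B(t))x\|$ of $x$. So $M$ has the Aubin property at every point of its graph. In accordance with [1, Thm. 3.2], the set $\Psi(0)=M(0)$ is unbounded. □

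**Example 3.2.** (Linear program, unique nominal solution, $M$ l.s.c.) Let $e_y$ be the unit vector of the coordinate $y$, and consider

$$
\mu\to\min_{\lambda,\mu}\quad\text{s.t. }B(t)^\top\lambda=se_y,\qquad-\mu\mathbf 1\le\lambda\le\mu\mathbf 1 .
$$

By linear programming duality, $\varphi=h_1$. So $\varphi$ is continuous, but at $0$ it is not calm from above of any order greater than $1/N$.

The program has $4+p\ell$ variables. Given $n\ge k+3$, choose $\ell=\lfloor(n-4)/p\rfloor\ge1$. Then $1+n/p\le\ell+5\le6\ell$, which proves the lower bound in (ii).

Here $\Psi(0)=\{0\}$. Optimal solutions have norm $h_1(t)$, which tends to $0$ with $t$, so $M$ is l.s.c. at $(0,0)$. The example thus measures the loss caused by omitting the word "Lipschitz" from the assumption on $M$ in [1, Thm. 3.1(i)]. □

In these two examples, the variables are divided among $p$ chains. A nonconvex objective allows all chains to use the same variables.

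**Example 3.3.** (Unperturbed objective with one negative square) Let $\ell=n-4\ge1$, $L=d\ell$ and $N=L^p$. Take nonnegative variables $y,v_1,v_2,v_3,z_1,\dots,z_\ell$, and abbreviate

$$
z_0:=1,\qquad X:=s^dv_1,\qquad Y:=s^dv_2,\qquad\delta_j:=Y-2jX+j^2\quad(0\le j\le p+1).
$$

Minimize $f=y+v_3-v_1^2$ subject to

$$
v_1\le v_2,\quad v_2=s^dv_3,\quad X\le p+1,\quad Y\ge(2j+1)X-j(j+1)\quad(0\le j\le p),\tag{3.6}
$$

and the following blocks of constraints, in which $i=1,\dots,\ell$:

$$
\begin{array}{ll}
\text{block }0:& s\le\delta_0,\\[2pt]
\text{block }j\ (1\le j<p):& s^dz_i-t_j^dz_{i-1}\le\delta_j,\qquad2t_{j+1}-sz_\ell\le\delta_j,\\[2pt]
\text{block }p:& s^dz_i-t_p^dz_{i-1}\le\delta_p,\qquad2s-z_\ell\le\delta_p,\\[2pt]
\text{block }p+1:& t_1-sy\le\delta_{p+1}.
\end{array}
$$

This program has type $(n,k,d)$. Let $\|t\|\le1/4$.

*A small objective value selects a block.* Consider a feasible point. If $s^d\le0$, then $v_1=v_2=0$, so $f\ge0$. If $s^d>0$, put $\pi:=Y-X^2=s^{2d}(v_3-v_1^2)$. Choose $j\in\{0,\dots,p\}$ with $j\le X\le j+1$, and let $j_0$ be an endpoint nearest to $X$. By (3.6),

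$$
\pi\ge(X-j)(j+1-X)\ge(X-j_0)^2 .
$$

Therefore

$$
f\ge y\ge0,\qquad\delta_{j_0}=\pi+(X-j_0)^2\le2\pi\le2s^{2d}f .\tag{3.7}
$$

In particular, $\varphi\ge0$. For $s\le0$ the origin is feasible, so $\varphi(t)=0$.

*Upper semicontinuity.* Let $s>0$. Put $u_j:=t_j/s$ for $j\le p$, and, in this example, $u_{p+1}:=s$. Let $\omega_j:=\min\{u_j,1\}$. For any $j\in\{1,\dots,p+1\}$, the choice

$$
(v_1,v_2,v_3)=(j/s^d,\ j^2/s^d,\ j^2/s^{2d})
$$

satisfies (3.6). It gives $f=y$, $\ \delta_j=0$, and $\delta_{j'}\ge1$ for $j'\ne j$. All blocks other than block $j$ then hold whenever $y\ge0$ and $0\le z_i\le1$.

Taking $j=p+1$ shows that $\varphi(t)\le\max\{u_1,0\}$. If some $j\le p$ satisfies $u_j>0$ and $2u_{j+1}\le\omega_j^L$, then $y=0$ and $z_i=\omega_j^{di}$ satisfy block $j$, so $\varphi(t)=0$.

Consequently, $\varphi(t)>0$ implies $u_1>0$ and, by induction, $u_{j+1}>\omega_j^L/2>0$ for all $j\le p$. Then $\omega_j\le2\omega_{j+1}^{1/L}$, and so $\omega_1\le2^ps^{1/N}$. For small $s$ this forces $u_1=\omega_1$. Thus $0\le\varphi(t)\le2^p|s|^{1/N}$ near $0$, and $\varphi$ is continuous at $0$.

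*The order is attained.* On the test curve (3.4), we have $u_1=\tau$ and $u_{j+1}=u_j^L\ge s$. Let $\tau<1/(\ell+1)$, and suppose that a feasible point has $f<\tau/2$. By (3.7), $y<\tau/2$ and $\delta_j<s^{2d}\tau$ for some $j$.

Block $0$ excludes $j=0$. For $j=p+1$, we would obtain $y>\tau-s\tau\ge\tau/2$. For $1\le j\le p$, block $j$ gives

$$
z_i\le u_j^dz_{i-1}+s\tau,\qquad2u_{j+1}\le z_\ell+s\tau\le u_{j+1}+(\ell+1)s\tau .
$$

This implies $u_{j+1}<s$, again a contradiction. Hence $\varphi(t(\tau))\ge\frac12\|t(\tau)\|^{1/N}$, which proves the lower bound in (iii). □

**Example 3.4.** (Few variables, many affine parameters) Given $n\ge4$, put $q:=n-3$ and $L:=\lceil k/q\rceil$. We build the chains from parameters instead of variables. The parameters are $s$ and $t_{j,i}$, where $1\le j\le q$ and $1\le i\le L-1$. Their number is $1+q(L-1)\le k$. The variables are $y,w,z,z_1,\dots,z_q$.

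With $t_{j,0}:=s$ and $z_{q+1}:=0$, minimize $-sy$ under the condition that

$$
sw,\qquad sz-w,\qquad y-sz_1,\qquad t_{j,i-1}z_j-t_{j,i}z,\qquad t_{j,L-1}z_j-sz_{j+1}
$$

lie in $[-1,1]$ for all $1\le j\le q$ and $1\le i\le L-1$.

For $0<|s|\le1$ and a feasible point with $z\ne0$, put $\xi:=s^2z$, $\ u_j:=z_j/z$ and $\xi_{j,i}:=st_{j,i}z$. Then (3.5) holds with $(p,d,\ell)$ replaced by $(q,1,L)$, so $|sy|\le C|s|^{1/L^q}$. The points with $z\ne0$ are dense in the feasible set, because it is convex and has $0$ as an interior point. Since $\varphi=0$ for $s=0$, the function $\varphi$ is continuous at $0$.

For $0<\tau<1$, take $s=\tau^{L^q}$ and $t_{j,i}=s\tau^{iL^{j-1}}$. The point

$$
w=1/s,\qquad z=1/s^2,\qquad z_j=\tau^{L^{j-1}}/s^2,\qquad y=\tau/s
$$

is feasible. Hence $\varphi(t)\le-\tau=-\|t\|^{1/L^q}$, which proves the lower bound in (iv). □

**Example 3.5.** (Two affine parameters, order exactly $1/n$) Let $n\ge2$, $t=(s,t_1)$ and $x_0:=1$. Minimize $-sx_{n-1}$ subject to $x\ge0$, $s\ge0$, $t_1\ge0$ and

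$$
t_1x_j\le sx_{j-1}\quad(1\le j\le n-1),\qquad sx_{n-1}\le t_1x_n,\qquad sx_n\le1 .
$$

We have $\varphi=+\infty$ outside $\mathbb R^2_+$ and $\varphi=0$ on its boundary. In the interior, with $u=t_1/s$, every feasible point satisfies

$$
sx_{n-1}\le\min\{su^{1-n},u\}\le s^{1/n}.
$$

So $\varphi$ is l.s.c. at $0$. For $s=\tau^n$ and $t_1=\tau^{n+1}$ with $0<\tau<1$, the point $x_j=\tau^{-j}$ is feasible, and $\varphi(t)=-\tau=-\|t\|^{1/n}$. Thus $N^-_{\rm lin}(n,2,1)\ge n$. For $n=1$ this holds by definition. The proof of Theorem 3.1 is complete. □

Example 3.1 concerns the boundedness assumption of [1, Thm. 3.2]. The next remark treats its quasiconvexity assumption, using the bilinear switch of [1, Example 3.2], which originates in [18].

**Remark 3.1.** Take the matrix $B$ with $d=1$, so that $N=\ell^p$. On the fixed polyhedron given by $0\le\vartheta\le1$, $v\ge0$ and $x^\pm\ge0$, minimize

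$$
-\vartheta+\vartheta\,(v+\mathbf 1^\top x^++\mathbf 1^\top x^-)+s^2v^2-2sv+\|B(t)x\|_2^2-2sy,
$$

where $x=x^+-x^-$ and $y$ is the corresponding coordinate of $x$. For $t=0$, the only solution is $\vartheta=1$, $v=0$, $x^\pm=0$. So all assumptions of [1, Thm. 3.2] hold except quasiconvexity of the objective.

The objective is affine in $\vartheta$, so it suffices to consider $\vartheta\in\{0,1\}$. For $\vartheta=1$ and $|s|\le1/2$, the minimum is $-1$. For $\vartheta=0$, we use

$$
\min_x\big(\|B(t)x\|_2^2-2sy\big)=-h_2(t)^2,
$$

and the fact that $\min_{v\ge0}(s^2v^2-2sv)$ equals $-1$ for $s>0$ and $0$ otherwise. Near $0$, the program is therefore solvable, and

$$
\varphi(t)=\begin{cases}-1-h_2(t)^2&\text{if }s>0,\\-1&\text{if }s\le0.\end{cases}
$$

By Lemma 3.1, $\varphi$ is continuous near $0$, but not calm from below at $0$ of any order greater than $2/\ell^p$. □

**Remark 3.2.** The upper bounds do not extend to semi-infinite programs with continuous coefficients, even for $k=1$. Let $\omega\ge0$ be any continuous function on $[-1,1]$ with $\omega(0)=0$, and consider

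$$
x_3-tx_1-t^2x_2\to\min_x\quad\text{s.t. }ix_1+i^2x_2-x_3\le\omega(i),\quad i\in[-1,1].
$$

The feasible set is fixed and has a Slater point, and $0\in\Psi(0)$. For $|t|\le1$, the constraint with $i=t$ gives $\varphi(t)\ge-\omega(t)$. For each $\varepsilon>0$, the quadratic polynomial $i\mapsto\omega(t)-\varepsilon-K(i-t)^2$ lies below $\omega$ when $K$ is large. Hence $\varphi=-\omega$, and continuity implies no rate at all. □

## 4. Concluding Remarks

For finite linear and quadratic programs with polynomial data, the calmness conditions of [1] can be replaced by semicontinuity of $\varphi$ when there is one parameter. With two affine parameters this already fails, and for linear programs the best remaining order from below is exactly $1/n$.

With many parameters, the two sides behave differently. For affine data and fixed $n\ge6$, the number $N^-_{\rm quad}$ grows polynomially in $k$, whereas $N^+_{\rm quad}$ grows exponentially.

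The bounds (i)–(iii) of Theorem 3.1 determine the $(k-1)$-th root of the worst-case exponent up to an absolute factor. We have not determined the best factors, nor the order of $N^+_{\rm cvx}$ when $n<k+3$. The constants $\rho$ in the Hölder estimates depend on the coefficients of the program and have not been studied here.
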